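\documentclass[a4paper,12pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Polyconvex double well functions with arbitrary exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the double well function $f(X):=|X-X_1|^p|X-X_2|^p$ is polyconvex, for every exponent $p>0$ and all distinct matrices $X_1,X_2\in\R^{m\times n}$. Polyconvexity, quasiconvexity and rank-one convexity coincide for $f$. They hold if and only if the singular values of $X_1-X_2$ satisfy $\sigma_1^2\le c_p\sum_i\sigma_i^2$, where $c_p$ is explicit and independent of the dimensions. The case $p=2$, $m=n$ is a theorem of Henrion and Kru\v{z}\'{i}k. Their constant $1/2$ remains valid exactly for $p\ge 3/2$. For $1<p<3/2$ the sharp constant is a smaller algebraic function of $p$, and it vanishes for $p\le1$. As an application, the Dirichlet problem has a minimizer under this condition, and the minimizer is unique if $3/2\le p\le 2$.
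\end{abstract}

\section{Introduction}

Many models of elastic solids lead to the minimization of a functional
\[
I(y):=\int_\Omega f(\nabla y(x))\,dx
\]
over maps $y:\Omega\to\R^m$ on a bounded Lipschitz domain $\Omega\subset\R^n$. Throughout the paper $m,n\ge2$. If the material has several preferred states, the density $f:\R^{m\times n}\to\R$ has several wells and cannot be convex, so existence of minimizers has to rest on a weaker property.

The density is \emph{quasiconvex}, in the sense of Morrey \cite{Morrey}, if every affine map minimizes $I$ among Lipschitz maps with the same boundary values. It is \emph{polyconvex}, in the sense of Ball \cite{Ball}, if it is a convex function of the minors of its argument. It is \emph{rank-one convex} if it is convex on every line with a rank-one direction. Polyconvexity implies quasiconvexity, which implies rank-one convexity \cite[Thm.~5.3]{Dacorogna}. The three notions agree in some special classes, such as planar objective, isotropic and isochoric energies \cite{MGN}. They differ already for the quartics $|X|^4-2\gamma|X|^2\det X$ on $\R^{2\times2}$, see \cite{AD,BP}.

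This paper is about the double well functions
\begin{equation}\label{function}
f(X):=|X-X_1|^p\,|X-X_2|^p,\qquad p>0,
\end{equation}
where $X_1\ne X_2$ are given in $\R^{m\times n}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X_1-X_2$. For $p=2$ and $m=n$, Henrion and Kru\v{z}\'{i}k \cite{HK} proved that $f$ is polyconvex if and only if $\sigma_1^2\le\frac12\sum_i\sigma_i^2$. They expand the quartic $f$ into a strictly convex function and a null Lagrangean, which also gives uniqueness for the Dirichlet problem. For the same quartic, Fantuzzi et al.\ \cite{FHKMW} give a sum of squares certificate when the wells are plus and minus the identity, and they compute polyconvex envelopes numerically. The region where its Hessian is positive definite is described in \cite{MPT}.

Polyconvexity of a non-negative function passes to its powers with exponent larger than one. The condition of \cite{HK} is therefore sufficient for $p>2$, and the difficulty lies in lowering the exponent. We prove that, for every $p>0$, the function \eqref{function} is polyconvex if and only if it is rank-one convex, if and only if
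\begin{equation}\label{spectral}
\sigma_1^2\le c_p\sum_i\sigma_i^2 .
\end{equation}
The constant is
\begin{equation}\label{cp}
c_p:=\begin{cases}
0, & 0<p\le1,\\[4pt]
\displaystyle \frac12-\frac{2(2-p)e_p-3}{2+4(p-1)e_p}\,\sqrt{\frac{e_p(2p-e_p)}{4-2(2-p)e_p}}\,, & 1<p<3/2,\\[14pt]
1/2, & p\ge3/2,
\end{cases}
\end{equation}
where $e_p$ is the positive root of the quadratic equation
\begin{equation}\label{ep}
2(p-1)(2-p)\,e_p^2+3(2-p)\,e_p=6p .
\end{equation}
For $p=1.1$, $1.2$, $1.3$, $1.4$ this gives $c_p\approx0.222$, $0.350$, $0.429$, $0.477$.

Section \ref{sec:upper} treats the range $3/2\le p\le2$ by a direct estimate of the Hessian. Section \ref{sec:lower} treats the harder range $1<p<3/2$. There, rank-one convexity is first lost away from the midpoint of the wells, and we construct a supporting quadratic function at each point separately. The main theorem is stated and proved in Section \ref{sec:poly}, and it is applied to the Dirichlet problem in Section \ref{sec:cov}.

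We write $\langle X,Y\rangle:=\tr X^TY$ and $|X|^2:=\langle X,X\rangle$. Let
\[
A:=\frac{X_1-X_2}{|X_1-X_2|},\qquad Z:=\frac{2X-X_1-X_2}{|X_1-X_2|},\qquad F(Z):=\frac1p\,|Z-A|^p\,|Z+A|^p .
\]
Then $f(X)$ is a constant positive multiple of $F(Z)$, and the change of variable preserves all three convexity notions. We split $Z=tA+Y$ with $\langle Y,A\rangle=0$ and put $r:=|Y|$. In these coordinates
\begin{equation}\label{psi}
F(Z)=\psi(t,r):=\tfrac1pP^{p/2},\qquad P:=w^2+4r^2=(w+2)^2-4t^2,\qquad w:=t^2+r^2-1 .
\end{equation}
We also use the quadratic form
\[
q(Z)=q(t,r):=k^2r^2-t^2=\frac{c_p|Z|^2-\langle Z,A\rangle^2}{1-c_p},\qquad k:=\sqrt{\frac{c_p}{1-c_p}} .
\]
For $p>1$ the function $F$ is $C^1$, and it is real analytic away from $\pm A$. Hence it is convex on a line as soon as its second derivative along the line is non-negative away from $\pm A$. Sections \ref{sec:upper} and \ref{sec:lower} use only that $A$ is a unit vector in a Euclidean space of dimension at least three.

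\section{The case $3/2\le p\le2$}\label{sec:upper}

In this range $q=r^2-t^2$.

\begin{lemma}\label{lem:convex}
If $3/2\le p\le2$, then $F-q$ is strictly convex.
\end{lemma}

\begin{proof}
With $z:=t+ir$ we have $\psi-q=\frac1p|1-z^2|^p+\re z^2$. For $z\neq\pm1$ write $1-z^2=\rho e^{i\theta}$, and let $s:=2-p\in[0,\frac12]$ and $\tau:=\rho^s$. The second derivative of $\psi-q$ in the direction of a complex number $v$ with $|v|=1$ equals
\[
\frac2\tau\Big(p\,|1-\rho e^{i\theta}|-\re\big[\big(se^{-i\theta}+(1-s)\rho-\tau e^{i\theta}\big)e^{-i\theta}v^2\big]\Big).
\]
It is non-negative provided that
\[
\Phi:=p^2|1-\rho e^{i\theta}|^2-\big|se^{-i\theta}+(1-s)\rho-\tau e^{i\theta}\big|^2\ge0 .
\]
Put $d:=\rho-1$ and $\chi:=1-\cos\theta\in[0,2]$. Since $\tau$ lies between $1$ and $\rho$, we can write $\tau=1+\lambda d$ with $\lambda\in[0,1]$. Expanding in $\chi$ gives
\[
\Phi=(1+\lambda)(3-2s-\lambda)\,d^2+2K\chi+4s\tau\chi^2,\qquad K:=\rho\big(4-3s-(1-s)\tau\big)-4s\tau .
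\]
The first term is at least $(1+\lambda)(2-\lambda)d^2\ge2d^2$.

If $\rho\le1$, then $\tau\le1$ and $4-3s-(1-s)\tau\ge2\ge4s\tau$. Hence $K\ge4s\tau d$ and
\[
2K\chi+4s\tau\chi^2\ge4s\tau(2d\chi+\chi^2)\ge-2d^2 .
\]
If $\rho>1$, then $\tau\le1+sd$. Hence $K\ge(1+d)(2-d/4)-2-d\ge-d^2/4$ and $2K\chi\ge-d^2$. In both cases $\Phi\ge0$.

Thus $\psi-q$ is convex on $\R^2$. Being even in $r$, it is non-decreasing in $r\ge0$, so $F-q$ is convex. Suppose that $F-q$ is affine on a segment. By analyticity it is then affine on a half-line or on the segment $[-A,A]$. The first is excluded by growth of order $2p>2$. The second is excluded because the values at $-A,0,A$ are $1,1/p,1$.
\end{proof}

\section{The case $1<p<3/2$}\label{sec:lower}

Throughout this section $1<p<3/2$.

\subsection{Directions of convexity}

\begin{lemma}\label{lem:directions}
We have $0<c_p<1/2$. For a unit matrix $H$, the function $F$ is convex on all lines with direction $H$ if and only if $\langle H,A\rangle^2\le c_p$, that is, $q(H)\ge0$.
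\end{lemma}

\begin{proof}
\emph{Step 1: an extremal problem.} Let $K$ be the set of $(\phi,W)\in[-\frac\pi2,\frac\pi2]\times\mathbb{C}$ such that
\[
h(\phi,W):=\cos\phi-p|W|-(p-1)\re(e^{i\phi}W)\ge0,
\]
and let $K^+$ be the subset where $h>0$. On $K$ we have $|W|\le\cos\phi$ and $W\ne1$. So $K$ is compact, and
\[
\Theta:=\phi+2\arg(1-W)
\]
is continuous on $K$. Let $\Theta_p$ be its maximum. If $|W|<1$ then $\Theta\le\arccos|W|+2\arcsin|W|<\pi$. If $|W|=1$ then $\phi=0$ and again $\Theta<\pi$. For small $\sigma>0$, the point $W=-i\sigma$, $\phi=\arccos((2p-1)\sigma)$ lies in $K$ and gives $\Theta=\frac\pi2+(3-2p)\sigma+O(\sigma^3)$. Hence
\[
\pi/2<\Theta_p<\pi,
\]
and $W\ne0$ at a maximizer. From a maximizer, we reach $(0,0)$ through $K^+$ by scaling first $W$ and then $\phi$ to zero. So $\Theta$ takes every value of $[0,\Theta_p)$ on $K^+$. It does not take the value $\Theta_p$ there, since $\phi$ can be increased.

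\emph{Step 2: the value of the maximum.} At a maximizer $h=0$ and $|\phi|<\pi/2$. Put
\[
\omega:=\frac{|W|}{We^{i\phi}},\qquad U:=p-1+p\omega\ne0 .
\]
Then $h=\re[e^{i\phi}(1-WU)]$, so $e^{i\phi}(1-WU)=i\lambda$ with $\lambda$ real. The differentials are
\[
dh=-\lambda\,d\phi-\re(e^{i\phi}U\,dW)\neq0,\qquad d\Theta=d\phi+\re\frac{2i\,dW}{1-W} .
\]
By the multiplier rule, $d\Theta$ is a non-negative multiple of $-dh$. Therefore $\lambda>0$ and $2i\lambda=e^{i\phi}U(1-W)$. Comparing the two expressions for $i\lambda$ gives $U(1+W)=2$, and then
\[
e^{i\phi}(U-1)=i\lambda,\qquad |W|=\frac{i\lambda(2-U)\omega}{U(U-1)},\qquad e^{i\Theta_p}=\frac{i(U-1)\bar U^2}{|U-1|\,|U|^2} .
\]
Let $\beta:=1+\re U\in[0,2p]$. From $|\omega|=1$ we get
\[
|U|^2=1+2(p-1)\beta,\qquad |U-1|^2=4-2(2-p)\beta,\qquad(\im U)^2=\beta(2p-\beta).
\]
Since $|W|$ is real, the number
\[
(2-U)\bar U\cdot p\omega(\bar U-1)=\big(2\bar U-|U|^2\big)\big(2p-(2-p)(U+1)\big)
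\]
is purely imaginary. Its real part is $2(p-1)(2-p)\beta^2+3(2-p)\beta-6p$, so $\beta=e_p$. Equation \eqref{ep} can be written as $(p-1)\beta\,(2(2-p)\beta-3)=3(2p-\beta)$, so $2(2-p)\beta\ge3$. Finally,
\[
\cos\Theta_p=\frac{(3-2(2-p)\beta)\,\im U}{|U-1|\,|U|^2},
\]
and this number is negative by Step 1. Comparison with \eqref{cp} shows that
\[
c_p=\tfrac12(1+\cos\Theta_p)=\cos^2(\Theta_p/2)\in(0,\tfrac12).
\]

\emph{Step 3: convexity.} Changing the sign of $H$ if necessary, write $\langle H,A\rangle=\cos\theta$ with $0\le\theta\le\pi/2$. We must show that convexity fails if and only if $2\theta<\Theta_p$. For $Z\ne\pm A$ write
\[
A+Z=a_1H+Y_1,\qquad A-Z=a_2H+Y_2,\qquad Y_1,Y_2\perp H,
\]
and let $\zeta_j:=a_j+ib_j$ with $|b_j|=|Y_j|$. Then $pF(Z+\sigma H)=|\zeta_1+\sigma|^p|\zeta_2-\sigma|^p$. With $\xi_j:=1/\bar\zeta_j$, $S:=\xi_1+\xi_2$ and $D:=\xi_1-\xi_2$, logarithmic differentiation gives
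\begin{equation}\label{second}
\frac{\nabla^2F(Z)[H,H]}{pF(Z)}=p(\re D)^2-\re(\xi_1^2+\xi_2^2)=\tfrac12\big(p|D|^2+(p-1)\re D^2-\re S^2\big).
\end{equation}
If $S=|S|e^{i\phi/2}\ne0$ and $W=D^2/S^2$, the right-hand side is $-\frac12|S|^2h(\phi,W)$, and
\begin{equation}\label{sum}
\overline{\zeta_1+\zeta_2}=\frac{4}{S(1-W)} .
\end{equation}

Suppose that \eqref{second} is negative, and take $b_1,b_2\ge0$. The middle expression forces $a_1a_2>0$. As $a_1+a_2=2\cos\theta\ge0$, we get $\re S>0$. The last expression forces $\re S^2>0$. Thus $(\phi,W)\in K^+$, and \eqref{sum} gives $\arg(\zeta_1+\zeta_2)=\Theta/2$. Since $b_1+b_2\ge|Y_1+Y_2|=2\sin\theta$, we conclude that $2\theta\le\Theta<\Theta_p$.

Conversely, let $2\theta<\Theta_p$ and choose $(\phi,W)\in K^+$ with $\Theta=2\theta$. Put $S:=2e^{i\phi/2}/|1-W|$ and $D:=S\sqrt W$. The corresponding $\xi_1,\xi_2$ are non-zero, and $\zeta_1+\zeta_2=2e^{i\theta}$ by \eqref{sum}. Write $A=\cos\theta\,H+\sin\theta\,H'$ with a unit matrix $H'\perp H$. The point $Z:=-A+(\re\zeta_1)H+(\im\zeta_1)H'$ realizes these $\zeta_1,\zeta_2$, and \eqref{second} is negative there.
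\end{proof}

\subsection{A partial minimization}

Away from the wells put
\[
\tau:=P^{1-p/2},\qquad l:=\frac w\tau,\qquad L:=\frac{w+2}{\tau},\qquad\text{so that}\qquad\psi_t=2tl,\quad\psi_r=2rL .
\]
For parameters $\mu,\alpha\ge0$ define
\begin{equation}\label{g}
g(r):=\min_{t\ge0}\big(\psi(t,r)+\mu t^2-2\alpha t\big),\qquad r\ge0 .
\end{equation}
By \eqref{psi}, the function being minimized is coercive and strictly convex in the variable $t^2$. Hence the minimizer $t(r)$ is unique and continuous in $r$. It follows that $g$ is $C^1$, with $g'(r)=\psi_r(t(r),r)$ and $g'(0)=0$. The next lemma shows that $g''$ first decreases and then increases. This is what will allow us to pass from convexity on lines to a global inequality.

\begin{lemma}\label{lem:key}
\begin{itemize}
\item[(a)] If $\alpha>0$, then $t(\cdot)$ and $g$ are smooth on $(0,\infty)$, and there is $r_*\in[0,\infty]$ such that $g'''<0$ on $(0,r_*)$ and $g'''>0$ on $(r_*,\infty)$.
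\item[(b)] If $\alpha=0$ and $0<\mu<1$, the same holds with some $r_*\in(0,1)$, apart from smoothness at $r_*$. Moreover $g''(r_*-)\le g''(r_*+)$, and $t'(r)\to-\infty$ as $r\uparrow r_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $T:=t^2$, $R:=r^2$, $\delta:=2/(2-p)>2$ and $\eps:=\delta/2-1>0$. All quantities are evaluated along the curve $(t(r),r)$.

\emph{Step 1: a parameter on the curve.} Let $J:=\{r>0:t(r)>0\}$. In case (a), $J=(0,\infty)$. In case (b), $t(r)>0$ if and only if $l(0,r)=-(1-r^2)(1+r^2)^{p-2}<-\mu$, so $J=(0,r_*)$ for some $r_*\in(0,1)$. On $J$ we have
\begin{equation}\label{critical}
l+\mu=\alpha/t .
\end{equation}
At fixed $r$ we have $\partial l/\partial T=(1-(2-p)w^2/P)/\tau>0$, so $t(\cdot)$ is smooth on $J$ by the implicit function theorem.

The derivative $P'$ along the curve does not vanish on $J$. Indeed, $P'=0$ would give $l'=w'/\tau$ and $2T'=(w+2)w'$. Since $l'T'\le0$ by \eqref{critical}, we would get $w'=T'=0$, contradicting $w'=T'+2r$. We may therefore use $\log\tau$ as a parameter. A dot denotes the derivative with respect to it, so that $\dot\tau=\tau$ and $\dot P=\delta P$. Define
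\[
j:=\tau\dot l,\qquad h:=-\tau\dot L=2-j,\qquad u:=\dot w=w+j,\qquad x:=\dot R/R,\qquad y:=-\dot T/T,
\]
\[
\xi:=j-\eps w,\qquad\eta:=h+\eps(w+2)=\delta-\xi,\qquad a:=\frac\eta{2T},\qquad b:=\frac\xi{2R} .
\]
Differentiating the two expressions for $P$ in \eqref{psi} gives
\begin{equation}\label{id1}
2Rx=\tfrac\delta2P-wu,\qquad 2Ty=\tfrac\delta2P-(w+2)u .
\end{equation}
In particular $Rx-Ty=u$ and $hRx+jTy=\frac\delta2P-u^2$. Using \eqref{psi} and $u=\xi+\frac\delta2w=\frac\delta2(w+2)-\eta$, we obtain successively
\begin{align}
x&=\delta-wb, & y&=(w+2)a-\delta,\label{id2}\\
bP&=2u-wx, & aP&=2u+(w+2)y,\label{id3}\\
Rx^2&=\tfrac12Pb\xi-u^2+\tfrac14\delta^2P, & Ty^2&=\tfrac12Pa\eta+u^2-\tfrac14\delta^2P.\label{id4}
\end{align}
We have $x>0$, that is, $\dot r>0$. In case (a) this holds because $P\ge4r^2$ cannot decrease on all of $(0,\infty)$. In case (b) it follows from \eqref{id2}, since $j=0$ by \eqref{critical}.

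\emph{Step 2: a formula for $g'''$.} Let
\[
\Delta:=2Rx-hw=2Ty+j(w+2),\qquad\Lambda:=\tfrac12\delta(\delta-1)P-u^2 .
\]
Differentiating \eqref{id1}, with $\dot u=u+\dot j$, gives
\[
2R\dot x=\Lambda+2Rx-2Rx^2-w\dot j,\qquad 2T\dot y=\Lambda+2Ty+2Ty^2-(w+2)\dot j .
\]
By \eqref{critical} we have $j=\alpha\tau y/(2t)$. Hence $y\dot j=j(\dot y+y+y^2/2)$, which after multiplication by $2T$ reads
\begin{equation}\label{jdot}
\Delta\dot j=j(\Lambda+4Ty+3Ty^2).
\end{equation}
From $g'=2rL$ we get $g''=2L-4h/(\tau x)$, and one more differentiation gives
\begin{equation}\label{third}
\tfrac12\tau Rx^2\,\dot r\,g'''=2R\big[x\dot j+h(\dot x+x-\tfrac12x^2)\big]=\Delta\dot j+h(\Lambda+4Rx-3Rx^2).
\end{equation}
By \eqref{jdot} and \eqref{id4}, the right-hand side equals
\[
2\Lambda+4(\tfrac\delta2P-u^2)+3(jTy^2-hRx^2)=\tfrac32P\,\big(E-\tfrac23\eps\delta\big),
\]
where
\[
E:=ja\eta-hb\xi=\frac{j\eta^2}{2T}-\frac{h\xi^2}{2R} .
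\]
Thus $g'''$ has the sign of $E-\frac23\eps\delta$ on $J$.

\emph{Step 3: proof of (b).} On $(0,r_*)$ we have $j=0$, so $E\le0$ and $g'''<0$. On $(r_*,\infty)$ we have $g=\psi(0,r)=(1+r^2)^p/p$, so
\[
g'''=4(p-1)\,r\,(1+r^2)^{p-3}\big(3+(2p-1)r^2\big)>0 .
\]
The inequality $g\le\psi(0,\cdot)$, with first order contact at $r_*$, gives $g''(r_*-)\le g''(r_*+)$. Finally, on $(0,r_*)$ we have $u=w=-\mu\tau<0$, so $dT/dR=u/(Rx)-1<-1$. Hence $t'<-r/t$, which tends to $-\infty$ as $r\uparrow r_*$.

\emph{Step 4: proof of (a).} It suffices to show that $\dot E>0$ at every point where $E=\frac23\eps\delta$. Fix such a point.

First, $j>0$, because $j\le0$ implies $E\le0$. Hence $y>0$ and $\Delta>0$. By \eqref{id2} we also have $a>\delta/(w+2)$ and $\eta>0$. Next, $h>0$. Indeed, the Cauchy-Schwarz inequality gives $a\eta+b\xi\ge\delta^2/(2T+2R)\ge\delta/(w+2)$, so $h\le0$ would imply
\[
E=2a\eta-h(a\eta+b\xi)\ge\frac{\delta(\eta-h)}{w+2}=\eps\delta .
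\]

Let
\[
C:=a\eta+b\xi-2(ja+hb)=a(h-2j)+b(j-2h)+\eps(x+y).
\]
Since \eqref{third} vanishes, $\Delta\dot j=h(3Rx^2-4Rx-\Lambda)$. Adding $j$ times this equation to $h$ times \eqref{jdot} and using \eqref{id4}, we find
\[
2\Delta\dot j=jh\big(\tfrac32P(a\eta+b\xi)-4u\big).
\]
The two expressions for $\Delta$, together with \eqref{id3} and \eqref{id4}, give
\[
(x+y)\Delta=P(a\eta+b\xi)+P(ja+hb)-4u .
\]
Consequently
\begin{equation}\label{square}
\dot j=\frac{jh}2(x+y)+\frac{jhP}{4\Delta}\,C,\qquad\text{and so}\qquad C\dot j\ge\frac{jh}2(x+y)\,C .
\end{equation}
Now differentiate $E$. Using $\dot\xi=-\dot\eta=\dot j-\eps u$, then \eqref{id3}, and then \eqref{square}, we get
\begin{align*}
\dot E&=C\dot j+ja(\eta y+2\eps u)+hb(\xi x+2\eps u)\\
&=C\dot j+jh(ay+bx)+\eps P(ja^2+hb^2)\\
&\ge\tfrac12jh\big[(x+y)C+2(ay+bx)\big]+\eps P(ja^2+hb^2).
\end{align*}
Put $\nu:=hx-jy$. From $j+h=2$, \eqref{psi} and \eqref{id2} we have the identities
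\begin{align*}
(x+y)C+2(ay+bx)&=\eps(x+y)^2+(a-b)(3\nu-4x+4y),\\
jh(x+y)^2&=(2x-\nu)(2y+\nu),\\
jh(a-b)&=E+\eps(\nu-2\delta),\\
P(ja^2+hb^2)&=j(y+\delta)^2+h(x-\delta)^2-2E\\
&=2xy+\nu(x-y-2\delta)+2\delta^2-2E .
\end{align*}
Substituting them, with $E=\frac23\eps\delta$, yields
\begin{equation}\label{final}
\dot E\ge\eps\Big[(\nu-2\delta)^2+4y\big(x-\tfrac23\delta\big)+\tfrac83\delta\big(x-\delta+\tfrac12\big)\Big].
\end{equation}

Since $\delta-\frac12>\frac23\delta$, the right-hand side of \eqref{final} is positive if $x>\delta-\frac12$, that is, if $wb<\frac12$. To prove this last inequality we may assume $wb>0$. Then $w>0$ and $\xi>0$, because $w<0$ implies $\xi>0$. By \eqref{id3}, $P(a-b)=(w+2)y+wx>0$. As $jh(a-b)=\eps(\nu-\frac43\delta)$, it follows that
\[
\tfrac43\delta<\nu<hx<h\delta .
\]
So $\xi+\eps w=j<\frac23$, and both $\xi$ and $\eps w$ are less than $\frac23$. The inequality $Rx=u+Ty>u$ reads $\delta R>\xi+\frac\delta2w+\frac12w\xi$. Therefore
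\[
\frac1{wb}=\frac{2R}{w\xi}>\frac2{\delta w}+\frac1\xi+\frac1\delta>\frac32+\frac{3\eps+1}{2\eps+2}>2 . \qedhere
\]
\end{proof}

\subsection{Supporting quadratic functions}

The next lemma is an instance of the translation method, which Kohn \cite{Kohn} applied to the minimum of two quadratic wells. The choice of the multiplier $\mu$ in Step 4 follows the pattern of the classical argument for a pair of quadratic forms, see \cite{Marcellini}.

\begin{lemma}\label{lem:support}
For every $Z_0$ there is $\mu\ge0$ such that
\begin{equation}\label{support}
F(Z)\ge F(Z_0)+\langle\nabla F(Z_0),Z-Z_0\rangle+\mu\,q(Z-Z_0)\qquad\text{for all }Z .
\end{equation}
\end{lemma}

\begin{proof}
Write $Z_0=t_0A+Y_0$ and $r_0:=|Y_0|$, and assume first that $t_0,r_0>0$. Let $l_0,L_0$ be the values of $l,L$ at $z_0:=(t_0,r_0)$. For $z=(t,r)$ in the quadrant $[0,\infty)^2$ define
\begin{align*}
G_\mu(z)&:=\psi(z)-\psi(z_0)-\nabla\psi(z_0)\cdot(z-z_0)-\mu\,q(z-z_0)\\
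&\phantom{:}=\psi(t,r)+\mu t^2-2\alpha t-\mu k^2r^2-2\beta r+\text{const},
\end{align*}
where $\alpha:=t_0(l_0+\mu)$ and $\beta:=r_0(L_0-\mu k^2)$. Put
\[
\mu_0:=\max\{0,-l_0\},\qquad\mu_1:=L_0/k^2 .
\]
Then $\mu_0\le\mu_1$, since $0<k<1$ and $|l_0|\le L_0$. We only consider $\mu\ge\mu_0$, so that $\alpha\ge0$. By Lemma \ref{lem:directions}, $G_\mu$ is convex in every direction on which $q$ vanishes. In particular $G_\mu(z)\ge0$ if $q(z-z_0)=0$.

\emph{Step 1: the sign of $q(z-z_0)$ is constant on $\{G_\mu<0\}$.} Let $z(r):=(t(r),r)$ be the curve of minimizers in \eqref{g}, and let
\[
\gamma(r):=G_\mu(z(r))=g(r)-\mu k^2r^2-2\beta r+\text{const}.
\]
Then $z(r_0)=z_0$ and $\gamma(r_0)=\gamma'(r_0)=0$. Moreover $\nabla G_\mu(z(r))=(0,\gamma'(r))$. This is also true where $t(r)=0$, since then $\alpha=0$. Define
\[
B(r,s):=\gamma(s)-\gamma(r)-\gamma'(r)(s-r),\qquad N:=\{(r,s)\in[0,\infty)^2:B(r,s)<0\}.
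\]
If $q(z(s)-z(r))=0$, then $G_\mu$ is convex between $z(r)$ and $z(s)$, and $B(r,s)\ge0$. So the continuous function $q(z(s)-z(r))$ has no zero on $N$.

Suppose that $N$ is not empty. Then $\gamma$ is not convex. By Lemma \ref{lem:key} and the superlinear growth of $\gamma$, there are $0\le r_-<r_+<\infty$ such that $\gamma$ is strictly concave on $[r_-,r_+]$ and convex on each of $[0,r_-]$ and $[r_+,\infty)$. The lemma does apply when $\alpha=0$: the case $\mu=-l_0>0$ is covered by (b), because $l_0>l(0,r_0)>-1$, and the case $\alpha=\mu=0$ will not be used.

All pairs of distinct points of $[r_-,r_+]$ lie in $N$, and they give the same sign because $q$ is even. Every other pair $(r,s)\in N$ can be joined to such a pair inside $N$. To see this, let $r<s$, the case $r>s$ being symmetric. Necessarily $r<r_+$ and $s>r_-$. If $r<r_-$, move $r$ up to $r_-$, which does not increase $B(r,s)$. If $s>r_+$, then move $s$ down to $r_+$. We stay in $N$, because $B(r,\cdot)$ is convex on $[r_+,s]$ and negative at both ends. Thus $q(z(s)-z(r))$ has a constant sign on $N$, which we call the \emph{type} of $\mu$.

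Now let $G_\mu(z)<0$ with $z=(t,r)$. By convexity in $t^2$, $G_\mu$ is negative on the segment from $z$ to $z(r)$, so $q(\cdot-z_0)$ has no zero there. Since $B(r_0,r)=\gamma(r)<0$, the sign of $q(z-z_0)$ is the type of $\mu$.

\emph{Step 2: every $\mu>\mu_1$ has positive type.} Here $\alpha>0$ and $\gamma'(0)=-2\beta>0=\gamma'(r_0)$. So there is $r\in(0,r_0)$ with $\gamma''(r)<0$ and $\gamma'(r)<\gamma'(0)$. The second inequality says that $L<\mu k^2$ at $z(r)$. With $V:=(t'(r),1)$ we have
\[
\gamma''(r)=\nabla^2\psi(z(r))[V,V]-2\mu\,q(V).
\]
Suppose that $q(V)=-k^2\lambda^2\le0$. Complete $A$ to an orthonormal triple $A,A',A''$, and put $Z:=t(r)A+rA'$ and $H:=t'(r)A+A'+\lambda A''$. Then $q(H)=0$, and Lemma \ref{lem:directions} gives the contradiction
\[
0\le\nabla^2F(Z)[H,H]=\nabla^2\psi(z(r))[V,V]+2L\lambda^2\le\gamma''(r)<0 .
\]
Hence $q(V)>0$. The pairs $(r,s)$ with $s\ne r$ close to $r$ lie in $N$ and show that the type is positive.

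\emph{Step 3: $G_{\mu_0}(z)\ge0$ if $q(z-z_0)\ge0$.} For $\mu_0=0$ this follows directly from Lemma \ref{lem:directions}. For $\mu=\mu_0>0$ we have $\alpha=0$. If $G_{\mu_0}$ is negative somewhere, then $N$ is not empty, and Lemma \ref{lem:key}(b) gives $r_-<r_*\le r_+$. As $t'\to-\infty$ at $r_*$, pairs just to the left of $r_*$ show that the type is negative. The claim follows from Step 1.

\emph{Step 4: choice of $\mu$.} By Step 3 there is a largest $\mu\in[\mu_0,\mu_1]$ such that $G_\mu(z)\ge0$ whenever $q(z-z_0)\ge0$. Every $\mu'>\mu$ has positive type: by maximality and Step 1 if $\mu'\le\mu_1$, and by Step 2 otherwise. So $G_{\mu'}(z)\ge0$ whenever $q(z-z_0)<0$. Letting $\mu'\downarrow\mu$, we find that $G_\mu\ge0$ on the whole quadrant.

For $Z=tA+Y$, the difference between the two sides of \eqref{support} is
\[
G_\mu(|t|,|Y|)+2\alpha(|t|-t)+2\beta\big(|Y|-\langle Y,Y_0\rangle/r_0\big).
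\]
It is non-negative, because $\mu_0\le\mu\le\mu_1$ implies $\alpha,\beta\ge0$.

The case $t_0<0$, $r_0>0$ follows by the reflection $t\mapsto-t$. At $Z_0=\pm A$ we take $\mu=0$. The remaining points are obtained by passing to the limit, since $\mu_1$ is locally bounded away from the wells.
\end{proof}

\section{Double well polyconvexity}\label{sec:poly}

\begin{theorem}\label{main}
Let $m,n\ge2$ and $p>0$. Let $X_1\ne X_2$ be matrices in $\R^{m\times n}$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X_1-X_2$. For $f(X)=|X-X_1|^p|X-X_2|^p$ the following are equivalent:
\begin{itemize}
\item[(i)] $f$ is polyconvex;
\item[(ii)] $f$ is quasiconvex;
\item[(iii)] $f$ is rank-one convex;
\item[(iv)] $\sigma_1^2\le c_p\sum_i\sigma_i^2$, with $c_p$ given by \eqref{cp}.
\end{itemize}
\end{theorem}

\begin{proof}
We work with $F$. The largest singular value of $A$ is $\kappa:=\sigma_1/(\sum_i\sigma_i^2)^{1/2}>0$, and (iv) reads $\kappa^2\le c_p$. The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold for every real-valued function.

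Assume (iv). Then $p>1$. We claim that \eqref{support} holds at every $Z_0$ with some $\mu\ge0$. For $p<3/2$ this is Lemma \ref{lem:support}. For $3/2\le p\le2$ it follows from Lemma \ref{lem:convex}, with $\mu=1$. For $p>2$ write $F=\Psi\circ F_2$, where $F_2$ is the function with exponent $2$ and $\Psi(s):=(2s)^{p/2}/p$ is convex and increasing on $[0,\infty)$. Then
\[
F(Z)-F(Z_0)\ge\Psi'(F_2(Z_0))\,\big(F_2(Z)-F_2(Z_0)\big),
\]
and the claim follows from the case $p=2$.

We now split $q$ as in \cite{HK}. Let $M:=A^TZ$, and let $s_2(M)$ be the sum of its principal $2\times2$ minors. Since $\langle Z,A\rangle^2=(\tr M)^2=\tr M^2+2s_2(M)$, we have
\begin{equation}\label{split}
(1-c_p)\,q(Z)=\big(c_p|Z|^2-\tr M^2\big)-2s_2(M).
\end{equation}
The quadratic form in parentheses is non-negative, because $\tr M^2\le|M|^2\le\kappa^2|Z|^2$. By the Cauchy-Binet formula, $s_2(M)$ is a linear combination of the $2\times2$ minors of $Z$. From \eqref{support} and \eqref{split} we obtain
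\[
F(Z)\ge F(Z_0)+\langle\nabla F(Z_0),Z-Z_0\rangle-\frac{2\mu}{1-c_p}\,s_2\big(A^T(Z-Z_0)\big).
\]
So at every $Z_0$ some affine function of the minors of $Z$ lies below $F$ and agrees with $F$ at $Z_0$. For a real-valued function this is equivalent to polyconvexity \cite[Thm.~5.6]{Dacorogna}, and (i) follows.

Assume (iii). The leading singular vectors of $A$ give a unit rank-one matrix $H$ with $\langle H,A\rangle=\kappa$. If $p\ge3/2$, then (iv) follows from
\[
0\le\nabla^2F(0)[H,H]=2(1-2\kappa^2).
\]
If $1<p<3/2$, then (iv) follows from Lemma \ref{lem:directions}. If $p\le1$, the difference quotient
\[
\frac{F(A-sH)-F(A)}{s}=\frac{s^{p-1}}p\,(4-4\kappa s+s^2)^{p/2}
\]
is strictly decreasing for small $s>0$. This contradicts (iii), so this case does not occur.
\end{proof}

\begin{remark}
If the wells are plus and minus the $n\times n$ identity matrix, condition \eqref{spectral} reads $nc_p\ge1$. For $n=2$ the function $f$ is thus polyconvex exactly when $p\ge3/2$. For $n=3$ it is still polyconvex when $p=1.2$, but not when $p=1.1$.
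\end{remark}

\begin{remark}
For every $p$, the Legendre-Hadamard inequality at the midpoint of the wells is equivalent to $\kappa^2\le1/2$. It is observed in \cite{HK} that this single test decides polyconvexity when $p=2$. By Theorem \ref{main}, it does so for all pairs of wells if and only if $p\ge3/2$.
\end{remark}

The same constant governs anisotropic wells.

\begin{corollary}
Replace the Frobenius product by any scalar product on $\R^{m\times n}$, and define $f$ and $A$ with the associated norm. Let $\kappa$ be the maximum of $\langle H,A\rangle$ over rank-one matrices $H$ of norm one. Then $f$ is quasiconvex if and only if it is rank-one convex, if and only if $\kappa^2\le c_p$. If $\min\{m,n\}=2$, these conditions are also equivalent to polyconvexity.
\end{corollary}

\begin{proof}
We have $\kappa>0$, since rank-one matrices span $\R^{m\times n}$. The proofs of \eqref{support} and of the necessity of $\kappa^2\le c_p$ are unchanged. If $\kappa^2\le c_p$, the quadratic form $q$ is non-negative on rank-one matrices. Such a form is quasiconvex, and it is polyconvex if $\min\{m,n\}=2$ \cite[Thm.~5.25]{Dacorogna}. By \eqref{support}, $F$ is a pointwise supremum of functions with the same property, and so it has that property too.
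\end{proof}

\section{Existence and uniqueness of minimizers}\label{sec:cov}

The following result extends \cite[Thm.~2]{HK}, which is the case $p=2$, $m=n$.

\begin{theorem}
Let $\Omega\subset\R^n$ be a bounded Lipschitz domain, let $f$ be given by \eqref{function}, and assume \eqref{spectral}. For every $y_0\in W^{1,2p}(\Omega;\R^m)$, the functional $I$ attains its minimum on $y_0+W^{1,2p}_0(\Omega;\R^m)$. If $3/2\le p\le2$, then $f$ is the sum of a strictly convex function and a null Lagrangean, and the minimizer is unique.
\end{theorem}

\begin{proof}
Condition \eqref{spectral} forces $p>1$. The density $f$ is non-negative, it is quasiconvex by Theorem \ref{main}, and
\[
C^{-1}|X|^{2p}-C\le f(X)\le C(1+|X|^{2p})
\]
for some $C>0$. Quasiconvexity and the upper bound make $I$ sequentially weakly lower semicontinuous on $W^{1,2p}(\Omega;\R^m)$ \cite[Chapter 8]{Dacorogna}. The lower bound and the Poincar\'e inequality show that minimizing sequences are bounded. Hence a minimizer exists.

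Let $3/2\le p\le2$. By \eqref{split} with $c_p=1/2$, we have $F=F_C+F_L$, where
\[
F_C(Z):=(F-q)(Z)+\big(|Z|^2-2\tr\big((A^TZ)^2\big)\big),\qquad F_L(Z):=-4s_2(A^TZ).
\]
The function $F_C$ is strictly convex, by Lemma \ref{lem:convex} and because the added quadratic form is non-negative. In the variable $X$, the function $F_L$ is affine in the minors of order at most two. The integrals of such minors of $\nabla y$ depend only on the boundary values of $y\in W^{1,2}(\Omega;\R^m)$. As in \cite{HK}, it follows that $I$ is strictly convex on the admissible class, so it has only one minimizer.
\end{proof}

\end{document}
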